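\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{Optimal proximal-gradient algorithms for\\ multi-ratio fractional programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We study $m$ ratios with convex numerators and concave denominators on a convex subset of a real Hilbert space. Their efficient frontier need not be convex and can be nowhere twice differentiable. We prove that, nevertheless, there are $O(\e^{-(m-1)/2})$ feasible points whose convex combinations match every feasible point, in all ratios simultaneously, up to a factor $1+\e$. This order is optimal, and it is the same as for convex objectives. The points solve independent symmetric convex-concave games, which contain no Dinkelbach parameter. They can be computed with $O(\e^{-m/2})$ gradient evaluations for smooth data, and with $O(\e^{-(m+1)/2})$ proximal evaluations for nonsmooth data. Afterwards, every monotone function of the ratios can be globally minimized, up to this factor in its arguments, without further access to the data. We prove matching lower bounds for all randomized algorithms. They hold already for the sum of the ratios.
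\vspace{1ex}

\noindent\textbf{Key Words.} fractional programming, efficient frontier, sum of ratios, proximal-gradient algorithm, symmetric game, oracle complexity
\vspace{1ex}

\noindent\textbf{AMS subject classification.} 65K05, 90C29, 90C32, 90C60

\section{Introduction and preliminaries}

This paper deals with the multi-ratio fractional programming problem
\begin{equation}\label{main}
\inf_{x\in S}\ \Phi\left(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_m(x)}{g_m(x)}\right).
\end{equation}
Here $S$ is a convex subset of a real Hilbert space $\Hi$, the $f_i$ are positive and convex, the $g_i$ are positive and concave, and $\Phi$ is nondecreasing in each argument. Examples are sums and products of ratios, sums of the largest few ratios and, with $\Phi$ taking the value $+\infty$, constraints on such expressions. Solving \eqref{main} for all $\Phi$ amounts to finding the \emph{efficient frontier}, that is, the set of minimal attainable vectors of ratios.

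For one ratio, Dinkelbach's procedure \cite{dink} leads to a sequence of convex problems. Bo\c t and Csetnek \cite{bc} showed that each of them can be replaced by one proximal step for the numerator and one gradient step for the denominator, without losing global optimality. The parametric approach extends to the maximum of several ratios \cite{cfs}, but not to their sum. Indeed, minimizing one ratio plus a convex function is NP-hard \cite{fj}. The proximal and transform methods developed for several ratios aim at stationary points (see \cite{bdl,sy}).

Global solutions are usually sought by branch-and-bound, with relaxations tailored to a particular $\Phi$ (see \cite{benson,fj}), or by placing a grid on the values of the objectives (see \cite{dl,ms,py}). The grid works for every monotone $\Phi$. Its drawback is that it requires of order $\e^{-(m-1)}$ subproblems for relative accuracy $\e$, and we know of no better earlier bound in this generality. When the denominators are constant, one can do better by allowing convex combinations of the computed points, as in \cite{dy}. The frontier then bounds a convex set, for which $O(\e^{-(m-1)/2})$ vertices suffice by the classical approximation theory of Dudley \cite{dudley} and Bronshtein and Ivanov \cite{bi}. This theory does not apply to the frontier of ratios, which may fail to be a difference of convex functions on every interval (Proposition \ref{rough}). Applied to the $2m$ numerators and denominators, it gives nothing better than the grid.

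Our aim is to show that the convex exponent $(m-1)/2$ remains valid for ratios, and to determine the resulting complexity of \eqref{main}. We replace weighted sums of the objectives by symmetric convex-concave games. Theorem \ref{frontier} states that the solutions of $O(\e^{-(m-1)/2})$ such games span the whole frontier up to a factor $1+\e$. Theorems \ref{upper} and \ref{lower} state that, for fixed $m\ge2$, the number of oracle calls needed is of exact order
\[
\e^{-m/2}\ \text{(gradients)},\qquad
\e^{-(m+1)/2}\ \text{(proximal points)},\qquad
\e^{-(m+3)/2}\ \text{(subgradients)}.
\]
The second case includes the oracle of \cite{bc}. The upper bounds are attained by one deterministic computation which serves all $\Phi$. The lower bounds hold for randomized algorithms which only have to minimize the sum. In this sense, the entire frontier costs no more than the sum of the ratios.

We use the standard notation of convex analysis (see \cite{bauschke}). Inequalities between vectors are understood componentwise. The first auxiliary result is a consequence of Brouwer's fixed point theorem.

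\begin{lemma}\label{brouwer}
Let $T>0$, let $\Sigma:=\{s\in[0,T]^m:\max_i s_i=T\}$ and let $e:\Sigma\to\R^m$ be continuous. Then there are $s\in\Sigma$ and $c\in\R$ such that $e_i(s)\le c$ for all $i$, with equality whenever $s_i>0$.
\end{lemma}

\begin{proof}
The map $s\mapsto s+(T-\max_i s_i)(1,\dots,1)$ retracts $[0,T]^m$ onto $\Sigma$. Hence every continuous self-map of $\Sigma$ has a fixed point. Apply this to
\[
s\mapsto\big(\max\{0,s_i+e_i(s)-c(s)\}\big)_{i=1}^m,\qquad c(s):=\max_j\,(s_j+e_j(s))-T.\qedhere
\]
\end{proof}

The next inequality is responsible for the square root in our bounds.

\begin{lemma}\label{elem}
For $\omega\ge\nu\ge0$ and $t,\theta\in\R$ one has
\[
\omega(t^2-\theta^2)\ge 2\nu\theta(t-\theta)-4\theta^2(\sqrt\omega-\sqrt\nu)^2.
\]
\end{lemma}

\begin{proof}
The case $\omega=0$ is trivial. Otherwise,
\[
\omega(t^2-\theta^2)-2\nu\theta(t-\theta)=\omega(t-\theta)^2+2(\omega-\nu)\theta(t-\theta)\ge-\theta^2\frac{(\omega-\nu)^2}{\omega},
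\]
and $\omega-\nu\le2\sqrt\omega(\sqrt\omega-\sqrt\nu)$.
\end{proof}

Finally, we recall the properties of the Moreau envelope that we need.

\begin{lemma}\label{moreau}
Let $S$ be nonempty, closed and convex, let $h:S\to\R$ be convex and $G$-Lipschitz, and let $\eta>0$. Set
\begin{equation}\label{prox}
h^\eta(z):=\min_{x\in S}\Big[h(x)+\frac1{2\eta}\|x-z\|^2\Big],
\end{equation}
and call the minimizer $p$ the proximal point of $h$ at $z$. Then $h^\eta$ is convex on $\Hi$ and has the $\eta^{-1}$-Lipschitz gradient $\nabla h^\eta(z)=(z-p)/\eta$. Moreover,
\[
\|\nabla h^\eta(z)\|\le G,\qquad \max\Big\{\inf_S h,\ h(z)-\frac{\eta G^2}2\Big\}\le h^\eta(z)\le h(z)\qquad\forall z\in S.
\]
\end{lemma}

\begin{proof}
For the first assertion see \cite[Chapter 12]{bauschke}. The estimates follow from \eqref{prox} and $\|z-p\|^2/\eta\le h(z)-h(p)\le G\|z-p\|$.
\end{proof}

\section{Global algorithms and their optimality}

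We first reduce the approximation of the frontier to finitely many games. We then solve these games by first-order methods, and finally show that the total number of oracle calls cannot be improved.

\subsection{Approximation of the efficient frontier}

This subsection requires neither smoothness nor compactness.

\begin{problem}\label{pr1}
Let $m\ge2$ and $\kappa\ge2$, and let $S\subseteq\Hi$ be nonempty and convex. Assume for $i=1,\dots,m$ that
\begin{align*}
(H_f)&\quad f_i:S\to[1,\kappa]\text{ is convex};\\
(H_g)&\quad g_i:S\to[1,\kappa]\text{ is concave}.
\end{align*}
The task is to approximate the efficient frontier of $r:=(r_1,\dots,r_m)$, where $r_i:=f_i/g_i$.
\end{problem}

Functions bounded above and away from zero can be brought to this form by scaling, which does not affect relative errors. The functions
\[
F_i:=\frac{f_i^2}{g_i}=\max_{t\ge0}\,(2tf_i-t^2g_i)
\]
are convex. For $\omega\in[0,1]^m$ and $x,u\in S$ we define
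\begin{align}
\Gamma_\omega(x,u)&:=\sum_{i=1}^m\omega_i\,g_i(x)g_i(u)\big(r_i(x)^2-r_i(u)^2\big)\label{game}\\
&\phantom{:}=\sum_{i=1}^m\omega_i\big(F_i(x)g_i(u)-g_i(x)F_i(u)\big).\nonumber
\end{align}
Then $\Gamma_\omega$ is convex in $x$, concave in $u$, and $\Gamma_\omega(x,u)=-\Gamma_\omega(u,x)$. We call $x\in S$ a \emph{$\rho$-solution} of this game if $\Gamma_\omega(x,u)\le\rho$ for all $u\in S$.

A $\rho$-solution exists for every $\rho>0$. Indeed, since the values of the $f_i$ and $g_i$ lie in $[1,\kappa]$, there are finitely many $u_l\in S$ such that each $\Gamma_\omega(\cdot,u)$ is uniformly within $\rho$ of some $\Gamma_\omega(\cdot,u_l)$. A skew-symmetric matrix game has value zero. Hence some probability vector $\pi$ satisfies $\sum_k\pi_k\Gamma_\omega(u_k,u_l)\le0$ for all $l$. By convexity, $\sum_k\pi_ku_k$ is a $\rho$-solution.

\begin{algorithm}\label{alg1}\rm
Let $0<\e\le1/2$.

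\smallskip\noindent\texttt{Initialization}: Set $\delta:=\sqrt\e/3$ and $\rho:=\delta^2/\kappa$. Let $T$ be the smallest integer multiple of $\delta$ with $T\ge\ln(3\sqrt m\,\kappa^2)$. With $\Sigma$ as in Lemma \ref{brouwer}, set $P:=\Sigma\cap\delta\mathbb Z^m$.

\smallskip\noindent\texttt{For} $p\in P$ \texttt{do}: Set $\omega^p_i:=\sinh^2(p_i)/\sinh^2(T)$ and compute a $\rho$-solution $x^p$ of $\Gamma_{\omega^p}$.

\smallskip\noindent\texttt{Output}: With $\lambda_p(s):=\prod_{i}\max\{0,1-|s_i-p_i|/\delta\}$, return the maps
\[
X(s):=\sum_{p\in P}\lambda_p(s)x^p,\qquad
\Theta_i(s):=\frac{\sum_{p\in P}\lambda_p(s)f_i(x^p)}{\sum_{p\in P}\lambda_p(s)g_i(x^p)}\qquad(s\in\Sigma).
\]
\end{algorithm}

The $\lambda_p$ are the weights of multilinear interpolation. If $s_i\in\{0,T\}$, then only grid points with $p_i=s_i$ have positive weight. In particular, $\sum_{p\in P}\lambda_p(s)=1$ on $\Sigma$. We can now state the main result.

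\begin{theorem}\label{frontier}
For the data of Problem \ref{pr1}, the output of Algorithm \ref{alg1} has the following properties.
\begin{enumerate}
\item[(i)] The number of computed points satisfies
\[
|P|\le m\left(\frac{5\ln(3\sqrt m\,\kappa^2)}{\sqrt\e}\right)^{m-1}.
\]
\item[(ii)] For every $s\in\Sigma$ one has $X(s)\in S$ and $r(X(s))\le\Theta(s)$.
\item[(iii)] For every $u\in S$ there is $s\in\Sigma$ with $\Theta(s)\le(1+\e)r(u)$.
\item[(iv)] Let $\Phi:(0,+\infty)^m\to\R\cup\{+\infty\}$ be nondecreasing and lower semicontinuous, and let $\bar s$ minimize $\Phi\circ\Theta$ over $\Sigma$. Then
\[
\Phi\big(r(X(\bar s))\big)\le\inf_{u\in S}\Phi\big((1+\e)r(u)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $|P|\le m(T/\delta+1)^{m-1}$ and $T/\delta+1\le 3\ln(3\sqrt m\,\kappa^2)/\sqrt\e+2$.

(ii) This follows from the convexity of $S$ and $f_i$ and the concavity of $g_i$.

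(iii) Fix $u\in S$. Lemma \ref{brouwer}, applied to $e_i:=\Theta_i/r_i(u)$, provides $s\in\Sigma$ and $c>0$ such that
\begin{equation}\label{balance}
\Theta_i(s)\le c\,r_i(u)\ \text{ for all }i,\qquad \Theta_i(s)=c\,r_i(u)\ \text{ if }s_i>0.
\end{equation}
It remains to prove that $c\le1+\e$. From now on we omit the argument $s$, and $p$ ranges over the points of $P$ with $\lambda_p>0$.

Set $\nu_i:=\min_p\omega_i^p$ and $\beta:=\sinh^{-2}(T)$. Since $\sinh T\ge e^T/3$, we have $\beta\le1/(m\kappa^4)$. The coordinate $p_i$ takes either one value or two values at distance $\delta$. The mean value theorem therefore gives
\[
\Big(\sqrt{\omega_i^p}-\sqrt{\nu_i}\Big)^2\le\delta^2\beta\cosh^2(p_i)=\delta^2(\beta+\omega_i^p).
\]
By Lemma \ref{elem},
\[
\omega_i^p\big(r_i(x^p)^2-\Theta_i^2\big)\ge2\nu_i\Theta_i\big(r_i(x^p)-\Theta_i\big)-4\delta^2\Theta_i^2(\beta+\omega_i^p).
\]
We multiply by $\lambda_pg_i(x^p)g_i(u)$ and sum over $p$. The first term on the right disappears, because $\sum_p\lambda_pg_i(x^p)(r_i(x^p)-\Theta_i)=0$ by the definition of $\Theta_i$. With
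\[
V_i:=g_i(u)\Theta_i^2\sum_p\lambda_pg_i(x^p),\qquad
W_i:=g_i(u)\Theta_i^2\sum_p\lambda_pg_i(x^p)\omega_i^p,
\]
we obtain
\[
\sum_p\lambda_p\omega_i^pg_i(x^p)g_i(u)\big(r_i(x^p)^2-\Theta_i^2\big)\ge-4\delta^2(\beta V_i+W_i).
\]
Since each $x^p$ is a $\rho$-solution, \eqref{game} yields
\begin{equation}\label{key}
\rho\ge\sum_p\lambda_p\Gamma_{\omega^p}(x^p,u)\ge\sum_{i=1}^mW_i\left(1-\frac{r_i(u)^2}{\Theta_i^2}\right)-4\delta^2\sum_{i=1}^m(\beta V_i+W_i).
\end{equation}

Let $W:=\sum_iW_i$. If $s_i=0$, then $W_i=0$. By \eqref{balance}, the first sum on the right of \eqref{key} thus equals $(1-c^{-2})W$. Furthermore,
\[
V_i=g_i(u)\frac{\big(\sum_p\lambda_pf_i(x^p)\big)^2}{\sum_p\lambda_pg_i(x^p)}\in[\kappa^{-1},\kappa^3].
\]
For an index with $s_i=T$ we have $W_i=V_i$, so that $W\ge1/\kappa$. Consequently $\beta\sum_iV_i\le1/\kappa\le W$ and $\rho\le\delta^2W$. Dividing \eqref{key} by $W$, we arrive at
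\[
1-c^{-2}\le9\delta^2=\e.
\]
As $\e\le1/2$, this implies $c\le(1-\e)^{-1/2}\le1+\e$.

(iv) This follows from (ii), (iii) and the monotonicity of $\Phi$.
\end{proof}

\begin{remark}
(a) Statement (iv) gives a relative error of at most $\e$ when $\Phi$ is positive and positively homogeneous. It gives an absolute error $O(\e)$ when $\Phi$ is locally Lipschitz. The minimization of $\Phi\circ\Theta$ is an explicit problem in $m-1$ variables, whatever the dimension of $\Hi$. Its arithmetic cost depends on $\Phi$.

(b) For fixed $m$, the order $(\ln\kappa/\sqrt\e)^{m-1}$ in (i) is optimal, even for constant denominators. This is the usual covering argument. Take $f_i(x)=x_i$ and $g_i=1$ on $S=\{x\in[1,\kappa]^m:\prod_ix_i\ge\kappa^{m/2}\}$. Let $u\in S$ satisfy $\prod_iu_i=\kappa^{m/2}$. If a convex combination of points of $S$ is at most $(1+\e)u$, then one of these points, say $v$, satisfies $\sum_iv_i/u_i\le m(1+\e)$. The numbers $d_i:=\ln(v_i/u_i)$ have a nonnegative sum. Hence $\sum_i(e^{d_i}-1-d_i)\le m\e$ and $\|d\|=O(\sqrt\e)$. The vectors $(\ln u_i)_i$ fill a set containing an $(m-1)$-dimensional ball of radius $\frac12\ln\kappa$, and a comparison of volumes proves the claim.

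(c) For affine $f$ and $g$, the operator $g\nabla f-f\nabla g$ is affine with a skew-symmetric linear part. This underlies the description of linear fractional vector problems by monotone variational inequalities, due to Malivert \cite{malivert} and Yen and Phuong \cite{yp}. The games \eqref{game} use the same skew-symmetry, applied to the squared ratios. The squaring supplies the curvature used in Lemma \ref{elem}.
\end{remark}

The following example shows that Theorem \ref{frontier} is not explained by convexity or semiconvexity of the frontier.

\begin{proposition}\label{rough}
There is an instance of Problem \ref{pr1} with $m=2$, affine data and compact $S\subseteq\R^3$, whose efficient frontier is the graph of a $C^1$ function with a nowhere differentiable derivative. This function is not a difference of convex functions on any interval.
\end{proposition}

\begin{proof}
The function $\phi(t):=2+\sum_{k\ge1}2^{-k}\cos(2^kt)$ takes values in $[1,3]$ and has a finite derivative at no point \cite{hardy}. For distinct $s,t\in[1,2]$, let $h:=|t-s|$ and let $\bar\phi$ be the mean value of $\phi$ between $s$ and $t$. Then
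\begin{align*}
\Big|\bar\phi-\frac{\phi(s)+\phi(t)}2\Big|&\le\sum_k2^{-k}\min\{2,4^kh^2\}=O(h),\\
|\phi(s)-\phi(t)|&\le\sum_k2^{-k}\min\{2,2^kh\}=O(\sqrt h).
\end{align*}
Thus $|\bar\phi-\sqrt{\phi(s)\phi(t)}|\le Ch$ for some constant $C>0$. Both numbers are at least $1$, so
\begin{equation}\label{zyg}
e^{-Ch}\sqrt{\phi(s)\phi(t)}\le\bar\phi\le e^{Ch}\sqrt{\phi(s)\phi(t)}.
\end{equation}
Set $b(t):=\sqrt{\phi(t)}\,e^{Ct}$ and $V(t):=1+\int_t^2\phi$. Let $S$ be the convex hull of the points $(tb(t),b(t),V(t))$, $t\in[1,2]$, and let $r_1:=x_1/x_2$ and $r_2:=x_3/1$. By \eqref{zyg}, for each $s\in[1,2]$ the affine inequality
\[
\sqrt{\phi(s)}\,e^{-Cs}(x_1-sx_2)+x_3-V(s)\ge0
\]
holds at all generating points, hence on $S$. The choice $s=r_1(x)$ gives $r_2(x)\ge V(r_1(x))$, with equality at the generating points. As $V$ is strictly decreasing, its graph is the frontier. Finally, $V'=-\phi$, whereas the derivative of a difference of convex functions is differentiable almost everywhere.
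\end{proof}

\subsection{Solving the games}

We now specify how the data are accessed.

\begin{problem}\label{pr2}
In Problem \ref{pr1}, let $S$ be closed and contained in the ball of radius $R$ around a given $x^0\in S$. Let the $f_i$ and $g_i$ be $G$-Lipschitz, and suppose that their values can be evaluated on $S$. Assume one of the following conditions.
\begin{enumerate}
\item[$(H_{1/2})$] All $f_i$ and $g_i$ are differentiable. On $S$, their gradients are bounded by $G$, are $L$-Lipschitz and can be evaluated.
\item[$(H_1)$] Each of the functions $f_i$ and $-g_i$ either is as in $(H_{1/2})$, or its proximal point \eqref{prox} can be evaluated for all $z\in\Hi$ and $\eta>0$.
\item[$(H_2)$] At each point of $S$, an oracle supplies subgradients of $f_i$ and $-g_i$ of norm at most $G$.
\end{enumerate}
\end{problem}

An \emph{oracle call} is one evaluation for one function. The set $S$ is known, and computations which do not access the $f_i$ or the $g_i$ are not counted. Proximal steps for the numerators and gradients for the denominators, as in \cite{bc}, fall under $(H_1)$.

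Under $(H_{1/2})$ we use the following scheme. It adapts to \eqref{game} the accelerated gradient method of Nesterov \cite{nes}, in the form given by Auslender and Teboulle \cite{at}.

\begin{algorithm}\label{alg2}\rm
Let $\omega\in[0,1]^m$.

\smallskip\noindent\texttt{Initialization}: Set $z^0:=x^0$ and $\Lambda:=3m\kappa^3(L+2G^2)$.

\smallskip\noindent\texttt{For} $k\ge1$ \texttt{do}: Set $\tau_k:=\frac2{k+1}$, $a_k:=\frac k{2\Lambda}$, $y^k:=(1-\tau_k)x^{k-1}+\tau_kz^{k-1}$ and
\begin{align*}
F_i^k(z)&:=\max\{0,\ F_i(y^k)+\langle\nabla F_i(y^k),z-y^k\rangle\},\\
g_i^k(z)&:=g_i(y^k)+\langle\nabla g_i(y^k),z-y^k\rangle,\\
\Gamma^k(z,v)&:=\textstyle\sum_i\omega_i\big(F_i^k(z)g_i^k(v)-g_i^k(z)F_i^k(v)\big).
\end{align*}
Find $z^k\in S$ such that
\begin{equation}\label{step}
z^k=\argmin_{z\in S}\Big[a_k\Gamma^k(z,z^k)+\frac12\|z-z^{k-1}\|^2\Big],
\end{equation}
and set $x^k:=(1-\tau_k)x^{k-1}+\tau_kz^k$.
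\end{algorithm}

The step \eqref{step} is well defined. Since $g_i^k\ge g_i>0$ on $S$, the continuous function
\[
(z,v)\mapsto a_k\Gamma^k(z,v)+\tfrac12\|z-z^{k-1}\|^2-\tfrac12\|v-z^{k-1}\|^2
\]
is strictly convex in $z$ and strictly concave in $v$ on the bounded closed convex set $S\times S$. It thus has a unique saddle point (see \cite[Chapter VI]{et}), which by skew-symmetry has the form $(z^k,z^k)$. The point $z^k$ is the projection onto $S$ of $z^{k-1}$ minus a linear combination of the $2m$ gradients at $y^k$. Hence \eqref{step} is a problem with $2m$ scalar unknowns, and it requires no further oracle call.

\begin{theorem}\label{upper}
For the data of Problem \ref{pr2}, the following assertions are true.
\begin{enumerate}
\item[(i)] Under $(H_{1/2})$, the iterates of Algorithm \ref{alg2} satisfy
\[
\Gamma_\omega(x^k,u)\le\frac{2\Lambda\|u-x^0\|^2}{k(k+1)}\qquad\forall u\in S\ \forall k\ge1.
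\]
\item[(ii)] Under $(H_\alpha)$, where $\alpha\in\{\frac12,1,2\}$, Algorithm \ref{alg1} can be carried out with at most
\[
C\,\e^{-\frac{m-1}2-\alpha}
\]
oracle calls. The constant $C$ depends only on $m,\kappa,G,L$ and $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $u\in S$ and set $\varphi:=\Gamma_\omega(\cdot,u)$. We have $\nabla F_i=2r_i\nabla f_i-r_i^2\nabla g_i$, where $r_i\le\kappa$ is $2\kappa G$-Lipschitz. Hence $\nabla F_i$ is $(2\kappa^2L+6\kappa^2G^2)$-Lipschitz on $S$. Since $g_i(u)\le\kappa$ and $F_i(u)\le\kappa^2$, it follows that $\nabla\varphi$ is $\Lambda$-Lipschitz on $S$.

The objective in \eqref{step} is strongly convex and $\Gamma^k$ is skew-symmetric. Therefore
\begin{equation}\label{three}
a_k\Gamma^k(z^k,u)\le\tfrac12\big(\|u-z^{k-1}\|^2-\|u-z^k\|^2-\|z^k-z^{k-1}\|^2\big).
\end{equation}
On $S$ we have $0\le F_i^k\le F_i$ and $g_i^k\ge g_i>0$. This gives
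\begin{align}
\Gamma^k(z^k,u)&\ge\sum_i\omega_i\big(F_i^k(z^k)g_i(u)-g_i^k(z^k)F_i(u)\big)\nonumber\\
&\ge\varphi(y^k)+\langle\nabla\varphi(y^k),z^k-y^k\rangle.\label{model}
\end{align}
Notice that $x^k-y^k=\tau_k(z^k-z^{k-1})$. The descent lemma, the convexity of $\varphi$ and \eqref{model} yield
\begin{align*}
\varphi(x^k)&\le\varphi(y^k)+\langle\nabla\varphi(y^k),x^k-y^k\rangle+\frac\Lambda2\|x^k-y^k\|^2\\
&\le(1-\tau_k)\varphi(x^{k-1})+\tau_k\Gamma^k(z^k,u)+\frac{\Lambda\tau_k^2}2\|z^k-z^{k-1}\|^2.
\end{align*}
Let $B_k:=k(k+1)/(4\Lambda)$. Then $B_k\tau_k=a_k$, $B_k(1-\tau_k)=B_{k-1}$ and $\Lambda B_k\tau_k^2\le1$. Multiplying by $B_k$ and using \eqref{three}, we see that $B_k\varphi(x^k)+\frac12\|u-z^k\|^2$ is nonincreasing in $k\ge0$. This proves (i).

(ii) By Theorem \ref{frontier}(i), it suffices to find a $\rho$-solution with $O(\rho^{-\alpha})$ calls. For $\alpha=\frac12$ this follows from (i).

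For $\alpha=1$ we use smoothing, as in \cite{nes05}. Each function accessed through proximal points is replaced by its envelope \eqref{prox}. By Lemma \ref{moreau}, the new data satisfy $(H_f)$, $(H_g)$ and $(H_{1/2})$, with $\max\{L,1/\eta\}$ in place of $L$. They change $\Gamma_\omega$ by $O(\eta)$, uniformly on $S\times S$. Choose $\eta$ proportional to $\rho$ so that this change is at most $\rho/2$. Then $\Lambda=O(1/\rho)$, and (i) gives a $(\rho/2)$-solution of the new game after $O(1/\rho)$ iterations.

For $\alpha=2$, let $\xi_i$ and $\zeta_i$ be the supplied subgradients of $f_i$ and $-g_i$ at $z\in S$. Set
\[
d(z):=2\sum_i\omega_if_i(z)\big(\xi_i+r_i(z)\zeta_i\big).
\]
Then $\|d(z)\|\le D:=3m\kappa^2G$. By the subgradient inequalities and $2a(a-b)\ge a^2-b^2$,
\[
\langle d(z),z-u\rangle\ge2\sum_i\omega_ig_i(z)g_i(u)r_i(z)\big(r_i(z)-r_i(u)\big)\ge\Gamma_\omega(z,u)\qquad\forall u\in S.
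\]
Starting at $z^0=x^0$, let $z^{l+1}$ be the projection of $z^l-\eta d(z^l)$ onto $S$, where $\eta:=R/(D\sqrt k)$. Then
\[
2\eta\,\Gamma_\omega(z^l,u)\le\|z^l-u\|^2-\|z^{l+1}-u\|^2+\eta^2D^2.
\]
By summation and convexity, the average of $z^0,\dots,z^{k-1}$ is a $(DR/\sqrt k)$-solution.
\end{proof}

\subsection{Lower bounds}

We show that the three exponents in Theorem \ref{upper}(ii) are optimal, even when only the sum of the ratios is to be minimized. Under $(H_2)$, an algorithm has to succeed for every admissible choice of subgradients.

\begin{theorem}\label{lower}
Let $m\ge2$ and $\alpha\in\{\frac12,1,2\}$. Let $S$ be the closed unit ball of an infinite-dimensional Hilbert space, $x^0=0$, $\kappa=2$ and $G=L=R=1$. There is $c>0$, depending only on $m$, with the following property for $0<\e\le c$.

Consider a randomized algorithm making at most $K$ oracle calls. Suppose that, on every instance of Problem \ref{pr2} with $(H_\alpha)$ and affine denominators, it returns with probability at least $2/3$ a point $x\in S$ such that $\sum_ir_i(x)\le\inf_S\sum_ir_i+\e$. Then
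\[
K\ge c\,\e^{-\frac{m-1}2-\alpha}.
\]
\end{theorem}

The instance will have of order $\e^{-(m-1)/2}$ cells, only one of which contains a solution. Testing a cell requires uncovering a chain of order $\e^{-\alpha}$ hidden vectors. The chains are modelled on those of Nemirovski and Yudin \cite{ny} and, for proximal oracles, of Woodworth and Srebro \cite{ws}. Smoothing by infimal convolution is used as in \cite{gn}. The additional difficulty is to prevent a proximal call, whose center and step size are arbitrary, from advancing in many cells at once.

\begin{proof}
\emph{Step 1: the ratios.} Write $\Hi=E\times U$ and $x=(w,u)$, where $E:=\{w\in\R^m:\sum_iw_i=0\}$. Set
\[
g_i(x):=\frac32+\frac{w_i}4,\qquad M(w):=m\Big(\sum_i\frac1{g_i(x)}\Big)^{-1}.
\]
For $\|w\|\le1$ and $d\in E\setminus\{0\}$, differentiation gives
\[
M''(w)(d,d)=-\frac{2M(w)^2}m\,\min_{t\in\R}\sum_i\frac{(d_i/4-tg_i(x))^2}{g_i(x)^3}.
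\]
This is negative, since $d$ is not a multiple of a positive vector. By compactness there is $\mu\in(0,1/32]$ such that, with $q(w):=\frac\mu2\|w\|^2$, the function $-M-q$ is convex on the unit ball of $E$.

We shall construct nonnegative functions $\psi_0,\psi_1$ with a common zero in $S$ and with $q+\psi_a$ convex for $a=0,1$. They will be $3$-Lipschitz on $S$, and those finally used for $\alpha=\frac12$ will have $2$-Lipschitz gradients. Let $a(i)$ be the parity of $i$ and set
\[
f_i:=g_i+\vartheta(\psi_{a(i)}-M).
\]
For a small $\vartheta>0$ depending only on $m$, these data satisfy all assumptions. Since $\sum_iM/g_i=m$,
\begin{equation}\label{gap}
\sum_ir_i-\min_S\sum_ir_i=\vartheta\sum_i\frac{\psi_{a(i)}}{g_i}\ge\frac\vartheta2(\psi_0+\psi_1).
\end{equation}

\emph{Step 2: cells and chains.} Set $\Delta:=32\e/\vartheta$ and $h:=\sqrt{\Delta/(2\mu)}$. Take a maximal family $w^1,\dots,w^N\in E$ of points of norm at most $1/2$ with mutual distances at least $4h$. A comparison of volumes gives
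\begin{equation}\label{cells}
N\ge(8h)^{-(m-1)}.
\end{equation}
We say that $x=(w,u)$ lies in \emph{cell} $j$ if $\|w-w^j\|<2h$. The cells are disjoint. Let $Z:=\{w\in E:\|w-w^j\|\ge h\text{ for all }j\}$ and
\[
b_0(w):=\frac\Delta4-\frac\mu2\dist(w,Z)^2,\qquad b_j(w):=\min\Big\{\frac\mu2\|w-w^j\|^2,\ \Delta\Big\}.
\]
Then $b_0\ge0$, $b_0(w^j)=0$, and $b_j=\Delta$ outside cell $j$. These functions are $\sqrt{2\mu\Delta}$-Lipschitz. The function $q+b_0$ is a supremum of affine functions, and $q-b_j$ is the maximum of an affine function and $q-\Delta$. Hence both are convex.

For $\alpha=\frac12,1,2$, respectively, let $n$ be the integer part of
\[
\frac1{8\sqrt\Delta},\qquad\frac1{2\Delta},\qquad\frac1{4\Delta^2}.
\]
We take $\e$ so small that $n\ge2$, and set $\sigma:=2\Delta\sqrt n$ and $\gamma:=\Delta/(8n)$. The hidden data are an index $J\in\{1,\dots,N\}$ and orthonormal vectors $v_{j,t}\in U$, where $1\le j\le N$ and $1\le t\le n$. Define the linear forms
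\[
y_{j,t}(x):=\sigma\langle v_{j,t},u\rangle,\qquad\text{except that }y_{j,n}:=0\text{ for }j\ne J.
\]
For $\alpha=2$ and both values of $a$, define the \emph{pieces}
\[
\pi^a_{j,t}:=\Delta-y_{j,t}-t\gamma-b_j\qquad(1\le t\le n).
\]
For $\alpha\le1$, set $A_{j,0}:=0$ and $A_{j,t}:=\Delta-y_{j,t}-A_{j,t-1}$, and define instead
\[
\pi^a_{j,t}:=\begin{cases}A_{j,t}-t\gamma-b_j,&t\equiv a\pmod2,\\ -A_{j,t}-t\gamma,&t\not\equiv a\pmod2,\end{cases}\qquad(0\le t\le n).
\]
Let $\psi_a$ be the maximum of $b_0$ and all $\pi^a_{j,t}$. Then $\psi_a\ge0$ and $q+\psi_a$ is convex. The square of the Lipschitz constant of $\psi_a$ is at most $2\mu\Delta+\sigma^2$ for $\alpha=2$, and at most $2\mu\Delta+n\sigma^2$ for $\alpha\le1$. This bound never exceeds $2$, and for $\alpha=\frac12$ it does not exceed $\Delta/8$.

The vector $\bar u:=(\Delta/\sigma)\sum_tv_{J,t}$ has norm $1/2$. At $(w^J,\bar u)$ we have $y_{J,t}=\Delta$ and $A_{J,t}=0$. For $j\ne J$ we have there $y_{j,t}=0$, $A_{j,t}\in\{0,\Delta\}$ and $b_j=\Delta$. Thus $(w^J,\bar u)$ is a common zero of $\psi_0$ and $\psi_1$. On the other hand,
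\begin{equation}\label{miss}
|y_{J,n}(x)|\le\gamma\quad\Longrightarrow\quad\psi_0(x)+\psi_1(x)\ge\Delta/4.
\end{equation}
For $w\in Z$ this follows from $b_0(w)=\Delta/4$. Otherwise there is $j$ with $b_j(w)\le\Delta/4$, and $|y_{j,n}(x)|\le\gamma$. If $\alpha=2$, then $\pi^a_{j,n}(x)\ge\Delta/2$. If $\alpha\le1$ and $a\equiv n$, then
\[
\pi^a_{j,n}+\pi^{1-a}_{j,n-1}=\Delta-y_{j,n}-(2n-1)\gamma-2b_j\ge\Delta/4\quad\text{at }x.
\]

For $\alpha=\frac12$, the functions inserted in Step 1 are not the $\psi_a$, but
\begin{equation}\label{smooth}
\widetilde\psi_a:=(q+\psi_a)^1-\frac q{1+\mu},
\end{equation}
where the superscript denotes the envelope \eqref{prox} with $\eta=1$. By Lemma \ref{moreau}, they have the required convexity and regularity. For $x=(w,u)\in S$, let $x':=(w/(1+\mu),u)\in S$. Regarding $q$ as a function on $\Hi$, we have
\[
q(p)+\tfrac12\|p-x\|^2\ge\frac{q(x)}{1+\mu}+\tfrac12\|p-x'\|^2,
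\]
with equality at $p=x'$. Hence
\[
\max\{0,\psi_a(x')-\Delta/16\}\le\widetilde\psi_a(x)\le\psi_a(x').
\]
So the $\widetilde\psi_a$ vanish at $((1+\mu)w^J,\bar u)\in S$ and satisfy \eqref{miss} with $\Delta/8$ in place of $\Delta/4$. In all three cases, \eqref{gap} shows that a point with $|y_{J,n}(x)|\le\gamma$ has error at least $\vartheta\Delta/16=2\e$.

\emph{Step 3: inactive pieces.} Suppose that, for each $j$, the vectors $v_{j,t}$ with $t\le k_j$ have been revealed. Together with $v_{j,n}$ we always reveal whether $j=J$. Fix $a$ and omit it from the notation for pieces.

We call $b_0$ and the $\pi_{j,t}$ with $t\le k_j$ \emph{known}. If $k_j<n$, we call $\pi_{j,k_j+1}$ the \emph{next piece} of cell $j$, provided that $\alpha=2$ or $k_j+1\equiv a$. Consider a point $x$ at which
\begin{equation}\label{small}
|y_{j,t}(x)|\le\gamma/3\qquad\text{whenever }t>k_j.
\end{equation}
For $\alpha\le1$ we weaken this condition: for the indices of next pieces, we only ask that $y_{j,t}(x)\ge-\gamma/3$. We claim that, at $x$:
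\begin{enumerate}
\item[(a)] every piece which is neither known nor next is strictly smaller than another piece;
\item[(b)] the next piece of any cell not containing $x$ is strictly smaller than a known function.
\end{enumerate}
Let $\alpha=2$. For $t\ge k_j+2$ we have $\pi_{j,t}-\pi_{j,t-1}=y_{j,t-1}-y_{j,t}-\gamma<0$. Outside cell $j$, the next piece equals $-y_{j,t}-t\gamma<0\le b_0$. For $\alpha\le1$, the claims follow from
\begin{align*}
\pi_{j,t}-\pi_{j,t-1}&=y_{j,t}-\gamma+b_j-\Delta<0&&\text{if }t\ge k_j+1,\ t\not\equiv a,\\
\pi_{j,t}-\pi_{j,t-2}&=y_{j,t-1}-y_{j,t}-2\gamma<0&&\text{if }t\ge k_j+2,\ t\equiv a,\\
\pi_{j,t}-\pi_{j,t-1}&=-y_{j,t}-\gamma<0&&\text{if }t=k_j+1\equiv a,\ b_j=\Delta.
\end{align*}

\emph{Step 4: one call reveals one vector.} Let $\psi^{(0)}$ be the maximum of the known functions. Let $\psi^{(j)}$ be the maximum of $\psi^{(0)}$ and the next piece of cell $j$, if there is one, and let $\psi^*:=\max_j\psi^{(j)}$. Denote by $j(x)$ the cell containing $x$, with $j(x):=0$ if there is none.

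Let $Y\subseteq U$ be the span of the revealed vectors. For a call at $z\in\Hi$, let $e$ be the normalized projection of $z$ onto $U\cap Y^\perp$, with $e:=0$ if this projection vanishes. We call $z$ \emph{regular} if the projection of $e$ onto the span of the unrevealed vectors has norm at most $\zeta:=\min\{1/2,\gamma/(6\sigma)\}$.

At a regular $z\in S$, condition \eqref{small} holds. By Step 3, $\psi_a=\psi^{(j(z))}$ in a neighborhood of $z$. Revealing at most one vector, in cell $j(z)$, thus determines the value of $\psi_a$ and the least-norm subgradient of $q+\psi_a$ at $z$. We use the latter to define the oracle under $(H_2)$.

Now let $\alpha\le1$ and let $z\in\Hi$ be regular. Let $\eta>0$, and let $\chi$ be a known smooth function of $w$ such that $\chi-q$ is convex. Write
\[
p[\psi]:=\argmin_{x\in S}\Big[\chi(w)+\psi(x)+\frac1{2\eta}\|x-z\|^2\Big].
\]
Under $(H_1)$, a proximal point of $f_i$ has the form $p[\psi_a]$ with $\chi=g_i/\vartheta-M$. Under $(H_{1/2})$, the value and the gradient of \eqref{smooth} are determined by $p[\psi_a]$ with $\chi=q$, $\eta=1$, and the value of $\psi_a$ there. We claim that
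\begin{equation}\label{one}
p[\psi_a]=p[\psi^{(j)}]\qquad\text{for }j:=j\big(p[\psi^{(0)}]\big),
\end{equation}
and that $\psi_a=\psi^{(j)}$ at this point. Notice that $j$ depends only on data already revealed.

Let $p[\psi^*]=(w,u)$. The $u$-gradient of a known function lies in $Y$. That of a next piece lies in $Y$ or in $Y-\sigma v_{j,k_j+1}$. Consider the optimality condition in $u$ over the ball of radius $\sqrt{1-\|w\|^2}$. It shows that the projection of $u$ onto $Y^\perp$ has the form
\[
\beta e+\sum_j\beta_jv_{j,k_j+1},\qquad\beta,\beta_j\ge0,
\]
where the sum runs over the cells with a next piece. This is also true when the radius is zero. Projecting onto the orthogonal complement of the unrevealed vectors gives $\beta\sqrt{1-\zeta^2}\le1$ if $e\ne0$. We may therefore take $\beta\le2$. Since $2\sigma\zeta\le\gamma/3$, Step 3 applies at $p[\psi^*]$. The same argument, with all $\beta_j=0$, shows that it applies at $p[\psi^{(0)}]$.

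By (a), $\psi_a=\psi^*$ at $p[\psi^*]$. As $\psi_a\ge\psi^*$ everywhere, $p[\psi_a]=p[\psi^*]$. Let $j':=j(p[\psi^*])$. By (b), $\psi^*=\psi^{(j')}$ near $p[\psi^*]$, so convexity gives $p[\psi^*]=p[\psi^{(j')}]$. Suppose that $j'\ne j$. Then, again by (b), $\psi^{(j')}=\psi^{(0)}$ at $p[\psi^{(0)}]$. As $\psi^{(j')}\ge\psi^{(0)}$, we obtain $p[\psi^*]=p[\psi^{(j')}]=p[\psi^{(0)}]$. This forces $j'=j$, a contradiction, and the claim follows.

\emph{Step 5: conclusion.} Choose $J$ uniformly at random. Independently, choose $(v_{j,t})$ as a uniformly random orthonormal system in a subspace of $U$ of large finite dimension $D$. We run the algorithm against a simulated oracle. At each call, it determines $j$ as in Step 4, reveals the vector of the next piece of cell $j$ if there is one, and answers with $\psi^{(j)}$ in place of $\psi_a$. As long as all calls are regular, the simulated and the true runs coincide.

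Conditionally on the simulated history, the unrevealed vectors form a uniformly random orthonormal system in a subspace of dimension at least $D-Nn$. The projection of $e$ onto their span thus has expected squared norm at most $Nn/(D-Nn)$. By Markov's inequality, the probability that some call or the output is not regular is at most
\[
\frac{(K+1)Nn}{\zeta^2(D-Nn)},
\]
which is less than $1/10$ for large $D$.

Until $v_{J,n}$ is revealed, the simulated run agrees with the run in which every completed chain is reported to have $j\ne J$. The latter run is independent of $J$ and completes at most $K/n$ chains. Hence $v_{J,n}$ is revealed with probability at most $K/(nN)$. If it is not revealed and the output is regular, then the output has error at least $2\e$, by Step 2. Therefore
\[
\frac23\le\frac1{10}+\frac K{nN},
\]
so that $K\ge nN/2$. The assertion follows from \eqref{cells} and the choice of $n$.
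\end{proof}

\section{Future work}

The results above leave several questions open.
\begin{enumerate}
\item Can the implicit step \eqref{step} be replaced by a fixed number of projections onto $S$, while keeping the rate $O(1/k^2)$?
\item The single-ratio estimate in \cite{bc} needs no positive lower bound for the denominator on $S$. Our number of games is polylogarithmic in $\kappa$, but our bound on the cost of each game is polynomial in $\kappa$. Can this cost be expressed through the denominators at efficient points only?
\item Can the weights in Algorithm \ref{alg1} be chosen adaptively, so that on every instance the number of games is comparable with the smallest number of points which approximate its frontier?
\end{enumerate}

\end{document}
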